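# One Data-driven Nominal Distribution for All Chance Constraints with Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An ambiguous chance constraint is easiest to use when it can be replaced by a classical one, with a single nominal distribution and a slightly smaller risk level. Jiang and Guan derived such a replacement from $\phi$-divergence confidence sets, but left its calibration for continuous distributions open. We obtain a calibrated replacement for all constraints that are convex in the random vector, with no assumption on its distribution. From $N$ independent samples of an arbitrary distribution on $\mathbb R^K$, $K\ge2$, we construct one nominal distribution that, with probability at least $1-\beta$, overestimates the probability of no Borel convex set by more than
$$\varepsilon=O_K(N^{-1/K}\log N)+\sqrt{\log(1/\beta)/(2N)},$$
with one more logarithm in the first term when $K=2$. Lowering the risk level by $\varepsilon$ is then safe for all such models simultaneously, however many variables and constraints they have. For $m$ linear inequalities, the resulting conservatism is at most $(m+1)\varepsilon$. The empirical distribution and the Gaussian kernel density estimator have no such guarantee. We also prove that every rule with this uniform guarantee needs $\varepsilon=\Omega_K(N^{-1/K})$ when $\beta<3/4$, which determines the value of data up to logarithmic factors. The nominal distribution solves a semi-infinite linear program, and we do not claim an efficient algorithm for it.

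*Key words:* stochastic optimization; chance constraints; value of data; convex sets; Helly's theorem

# 1 Introduction

## 1.1 Motivation and Literature Review

A chance constrained program seeks the cheapest decision that is safe with a prescribed probability:
$$\min_{x\in X}\ \psi(x)\quad\text{s.t.}\quad \mathbb P\{\xi\in C(x)\}\ge1-\alpha. \tag{1}$$
Here $\xi\in\mathbb R^K$ is a random vector with distribution $\mathbb P$, $\alpha$ is the risk level, and $C(x)$ is the set of outcomes for which $x$ is safe. We assume only that each $C(x)$ is a Borel convex set. This covers joint linear constraints $\bar A(x)\xi\le\bar b(x)$, matrix inequalities that are affine in $\xi$, and the feasibility of a linear recourse problem with a random right-hand side. The set $X$ and the dependence on $x$ are arbitrary.

Usually $\mathbb P$ is known only through samples. Jiang and Guan [17] impose the data-driven chance constraint (DCC)
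$$\inf_{\mathbb P'\in\mathcal D}\mathbb P'\{\xi\in C(x)\}\ge1-\alpha \tag{2}$$
over a confidence set $\mathcal D$. When $\mathcal D$ is a $\phi$-divergence ball around a nominal distribution $\mathbb P_0$, they show that (2) is a classical chance constraint under $\mathbb P_0$ with a perturbed risk level $\alpha'$ (see also [2, 15] and the survey [18]). Neither $\mathbb P_0$ nor $\alpha'$ depends on the optimization model. They call the rate at which $\alpha'$ rises with the sample size the *value of data*.

For continuous distributions, they center the ball at a kernel density estimator (KDE) and choose its radius heuristically. They leave an accurate assessment of the value of data to future work. The difficulty is intrinsic: no estimator converges in variation distance for all distributions [11], and none converges uniformly over all densities [10].

Other approaches have finite-sample guarantees, but each gives up part of this picture.

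- Scenario and sample approximation bounds [7, 8, 23], and bounds based on the Vapnik–Chervonenkis (VC) dimension [27], depend on the size or structure of the model. For a fixed model of moderate size, they are sharper than ours.
- A learned uncertainty set of mass $1-\alpha$ [16] is safe for every model, but its conservatism does not vanish in general.
- Wasserstein DCCs [9, 29] need moment assumptions for the usual calibration [13], and they are not classical chance constraints.

We ask whether the data alone can produce a single nominal distribution that is safe for every model (1), with a risk margin that tends to zero.

The usual candidates fail. Let $\mathbb P$ be uniform on the unit circle. The convex hull of the data has empirical probability one and true probability zero. The open unit disc also has true probability zero, while a Gaussian KDE with a small bandwidth gives it probability close to $1/2$. If the bandwidth is not small, the KDE gives constant probability to the null halfplane $\{\xi_1>1\}$. Classical uniform laws for convex sets exclude such distributions by conditions on boundary mass [12, 26].

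No other estimator can be accurate from both sides, either. The union of the open disc with any Borel subset of the circle is convex, so two-sided accuracy would give estimation in variation distance on the circle, contradicting [11]. We show that the one side needed for safety can nevertheless be achieved for every $\mathbb P$.

The closest geometric work we know is that of Bukh and Nivasch [6]. They approximate a known point set by a multiset of bounded size that never substantially *underestimates* a convex set. We need the opposite inequality, for a distribution known only through samples.

Our proofs use several established ideas. These are lexicographic minima of intersections [28], inclusion-minimal realizations [4], duality between piercing and covering [1], $\varepsilon$-nets [14], online-to-batch conversion [22], offset symmetrization [21], sign-pattern counting for polytopes [20], and stretched grids [5]. The main new ingredient is a procedure that shrinks a multiple cover by convex sets to polytopes with few vertices.

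## 1.2 Model Settings and Main Results

Throughout, $K\ge2$, $N\ge2$, and $\xi^1,\dots,\xi^N$ are independent samples from a Borel distribution $\mathbb P$ on $\mathbb R^K$. We call a distribution $\mathbb Q$ *$\varepsilon$-safe* for $\mathbb P$ if
$$\mathbb Q(C)\le\mathbb P(C)+\varepsilon\quad\text{for every Borel convex set }C\subseteq\mathbb R^K. \tag{3}$$
Let $\varepsilon^*(N,\beta)$ be the infimum of those $\varepsilon$ for which some measurable rule returns, for every $\mathbb P$, an $\varepsilon$-safe distribution with probability at least $1-\beta$. Set
$$\rho_N=\begin{cases}N^{-1/2}\log^2N,&K=2,\\ N^{-1/K}\log N,&K\ge3.\end{cases}$$
Our main results give, for $0<\beta<3/4$ and a constant $c$ depending only on $K$,
$$\frac{N^{-1/K}}{1600K^2}\ \le\ \varepsilon^*(N,\beta)\ \le\ c\rho_N+\sqrt{\frac{\log(1/\beta)}{2N}}. \tag{4}$$

Section 2 constructs a confidence set and a nominal distribution, and proves the upper bound. Section 3 proves the lower bound and discusses the value of data. Section 4 concludes. Appendix A states the classical results we use.

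**Notation.** We write $\mathbb P_N$ for the empirical distribution and $\Pr$ for probability over samples or auxiliary randomness. The letter $c$ denotes a positive constant that depends only on $K$ and may change between occurrences. An *$s$-polytope* is the interior of the convex hull of at most $s$ points with rational coordinates; it may be empty. We fix the cube $\mathcal B=[-R,R]^K$, where $R$ is the least positive integer for which $\mathcal B$ contains the data.

# 2 DCC with Polytope-based Confidence Set

## 2.1 Construction of Confidence Set

A convex set can contain many samples and still have no probability. A polytope with few vertices is unlikely to do so. We therefore assess an open convex set $U$ by the polytopes inside it:
$$\mu_s(U)=\max\{\mathbb P_N(\Pi):\ \Pi\subseteq U\text{ is an }s\text{-polytope}\}.$$
We combine several values of $s$. Let
$$J=\lfloor K^{-1}\log_2N\rfloor,\qquad s_k=2^{k(K-1)},\qquad\theta_k=2^{K(k-J-1)/2},$$
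and define
$$L(U)=\sum_{k=0}^J(\theta_{k+1}-\theta_k)\,\mu_{s_k}(U). \tag{5}$$
The weights are positive and sum to $1-\theta_0$. Thus $L$ takes values in $[0,1]$ and is monotone under inclusion. The confidence set is
$$\mathcal D=\{\mathbb P':\ \mathbb P'(U)\ge L(U)-d\ \text{ for every open convex }U\}. \tag{6}$$

The weights satisfy
$$\theta_0\le N^{-1/2},\qquad \log N\sum_{k=0}^J\frac{\theta_{k+1}}{2^k}\le c\rho_N,\qquad\frac{\log N}{N}\sum_{k=0}^J\frac{s_k}{\theta_k}\le c\rho_N. \tag{7}$$
Indeed, the two sums equal $2^{-J}S$ and $2^{K/2}2^{J(K-1)}S$, where $S=\sum_{k=0}^J2^{(K/2-1)(k-J)}$. This quantity is $J+1$ when $K=2$ and is bounded when $K\ge3$.

The following calibration is proved in Appendix B.

**Proposition 1** *There is a constant $c_1$, depending only on $K$, with the following property. If $\beta\in(0,1)$ and*
$$d=c_1\rho_N+\sqrt{\log(1/\beta)/(2N)},$$
*then $\Pr\{\mathbb P\in\mathcal D\}\ge1-\beta$ for every $\mathbb P$.*

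We use this value of $d$ from now on.

## 2.2 Shrinking of Convex Covers

We want a distribution $\mathbb Q$ for which $\mathbb Q(U)$ never exceeds $L(U)$ by much. The dual statement is that convex sets covering the cube many times can be shrunk to simple polytopes that cover it almost as many times. We first shrink one set.

**Lemma 1** *Let $U,A_1,\dots,A_M$ be open convex subsets of $\mathbb R^K$. Write $A_\sigma=\bigcap_{i\in\sigma}A_i$, with $A_\emptyset=\mathbb R^K$. There is a $2(K+1)(M+1)^{K-1}$-polytope $\Pi\subseteq U$ that meets every $A_\sigma$ that $U$ meets.*

*Proof:* Assume $U\neq\emptyset$, and let $\Sigma$ consist of the index sets $\sigma$ with $U\cap A_\sigma\ne\emptyset$. For each $\sigma\in\Sigma$, choose a closed ball $B_\sigma\subseteq U\cap A_\sigma$ of positive radius. Let $A_i'\subseteq A_i$ be the convex hull of the balls $B_\sigma$ with $i\in\sigma$. These sets are compact, and their intersections satisfy $B_\sigma\subseteq A'_\sigma$.

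Consider the compact convex subsets of $U$ that meet $A'_\sigma$ for every $\sigma\in\Sigma$. The convex hull of all the balls is one of them. By compactness and Zorn's lemma, there is an inclusion-minimal one, $\Gamma$.

Let $v$ be an extreme point of $\Gamma$. Then $\Gamma\cap A'_\sigma=\{v\}$ for some $\sigma\in\Sigma$. Otherwise we could choose a point other than $v$ from each $\Gamma\cap A_\sigma'$. The convex hull of these points would omit $v$, contradicting minimality.

Since $A'_\sigma$ contains a ball, it contains a point $v'\ne v$. Suppose that $v'$ precedes $v$ in lexicographic order, and let $\Lambda$ be the convex set of all points that precede $v$. The sets $\Gamma$, $\Lambda$ and $A_i'$, $i\in\sigma$, have empty intersection. By Helly's theorem, so do some at most $K+1$ of them. This subfamily includes $\Lambda$, because the other sets share $v$. It also includes $\Gamma$, because the other sets share $v'$.

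Hence $v$ is the lexicographic minimum of $\Gamma\cap A'_{\sigma'}$ for some $\sigma'$ with $|\sigma'|\le K-1$. If instead $v'$ follows $v$, then $v$ is the lexicographic maximum of such a set. Therefore $\Gamma$ has at most $2(M+1)^{K-1}$ extreme points.

Enclose each extreme point in the interior of a small rational simplex contained in $U$. The interior of the convex hull of these simplices contains $\Gamma$ and is the required polytope. ∎

A *family* is a finite list $\mathcal U=(U_1,\dots,U_M)$ of open convex sets, with repetitions allowed. Its *coverage* is
$$p(\mathcal U)=\min_{y\in\mathcal B}\frac1M\,|\{i:y\in U_i\}|.$$
We call the $2K$ open halfspaces $\{\pm\xi_j>R\}$ *walls*. The *profile* of a point $y\in\mathbb R^K$ consists of the indices $i$ with $y\in U_i$, together with the walls that contain $y$. Let $T(\mathcal U)\ge3$ be the number of distinct profiles.

The next lemma converts information about intersections into information about coverage.

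**Lemma 2** *For each profile $\tau$ of a family $\mathcal U$, let $z_\tau$ be a point lying in all the walls of $\tau$. For every $u\in\mathcal B$, there are a profile $\tau$ with at least $p(\mathcal U)M$ indices and profiles $\tau_0,\dots,\tau_K\supseteq\tau$ such that*
$$u\in\operatorname{conv}\{z_{\tau_0},\dots,z_{\tau_K}\}.$$

*Proof:* The set of points lying in at least $p(\mathcal U)M$ members is open and contains $\mathcal B$. It therefore contains a cube $\mathcal B'=[-R',R']^K$ with $R'>R$.

Each $y\in\mathcal B'$ has an open neighborhood in which every profile contains the profile of $y$. By the Lebesgue number lemma, $\mathcal B'$ has a triangulation in which each simplex lies in one such neighborhood. Map each vertex of the triangulation to the point $z_\tau$ for its profile $\tau$, and extend affinely to a continuous map $f:\mathcal B'\to\mathbb R^K$.

On the face $\{y_j=\pm R'\}$ we have $\pm f_j>R$. The Poincaré–Miranda theorem gives a point $y'$ with $f(y')=u$. A simplex containing $y'$ lies in the neighborhood of some $y\in\mathcal B'$. Take $\tau$ to be the profile of $y$, and $\tau_0,\dots,\tau_K$ to be the profiles of the vertices of that simplex. ∎

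**Lemma 3** *For every family $\mathcal U=(U_1,\dots,U_M)$, there is a family $\mathcal U'=(\Pi_1,\dots,\Pi_M)$ with $\Pi_i\subseteq U_i$, $p(\mathcal U')\ge p(\mathcal U)$, and $\log T(\mathcal U')\le c\log(2M)$.*

*Proof:* Replace the members one at a time. At each step, apply Lemma 1 with the walls and the other current members as the sets $A_i$. Every nonempty intersection of members and walls stays nonempty.

For each original profile $\tau$, we can thus choose $z_\tau$ in all the walls of $\tau$ and in all $\Pi_i$ with $i\in\tau$. By Lemma 2 and convexity, each $u\in\mathcal B$ lies in at least $p(\mathcal U)M$ of the sets $\Pi_i$.

Each $\Pi_i$ has at most $cM^{K-1}$ vertices, hence at most $cM^{K(K-1)}$ facets. A profile of $\mathcal U'$ is determined by the signs of the affine functions that define these facets and the walls. The sign-pattern bound in Appendix A gives the last claim. ∎

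The polytopes in Lemma 3 become more complicated as the family grows. The next lemma prescribes their size in exchange for a small loss of coverage.

**Lemma 4** *For every family $\mathcal U$ and integer $s\ge1$, there is a random pair $(I,\Pi)$ such that $I$ is uniform on $\{1,\dots,M\}$, $\Pi\subseteq U_I$ is an $s$-polytope, and*
$$\Pr\{u\in\Pi\}\ge p(\mathcal U)-c\,s^{-1/(K-1)}\log T(\mathcal U)\qquad\text{for all }u\in\mathcal B.$$

*Proof:* Write $p=p(\mathcal U)$ and $T=T(\mathcal U)$. If $s<(2K+2)^K$, take $\Pi=\emptyset$ and $c$ large. Otherwise let $r\ge1$ be the largest integer with $(2K+2)^Kr^{K-1}\le s$. It suffices to obtain a loss of at most $c\log T/r$. We proceed in four steps.

**(Net)** Put $\eta=3\log T/r$. There is a set $\mathcal N$ of at most $r$ indices that meets $\tau\setminus\tau'$ whenever $\tau,\tau'$ are profiles and $\tau\setminus\tau'$ has more than $\eta M$ indices. Indeed, $r$ independent uniform indices fail to do so with probability at most $T^2e^{-\eta r}<1$. Fix such a set.

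**(Sequential shrinking)** Draw fresh independent uniform indices $I_1,\dots,I_r$. At time $t$, apply Lemma 1 to $U_{I_t}$, using as the sets $A_i$ the walls, the members indexed by $\mathcal N$, and the earlier polytopes $\Pi_1,\dots,\Pi_{t-1}$. There are at most $2r+2K-1$ of these sets, so the result $\Pi_t\subseteq U_{I_t}$ is an $s$-polytope. We choose it as a function of $I_1,\dots,I_t$ only.

For each profile $\tau$ we maintain a nonempty *cell*. Initially, the cell is the intersection of the walls of $\tau$ and the sets $U_i$ with $i\in\tau\cap\mathcal N$. At time $t$ there are three cases.

- If $I_t\notin\tau$, the cell is unchanged.
- If $I_t\in\tau$ and the cell meets $U_{I_t}$, we intersect the cell with $\Pi_t$. It stays nonempty by Lemma 1.
- If $I_t\in\tau$ and the cell does not meet $U_{I_t}$, the cell is unchanged and we record a *miss* for $\tau$.

**(Few misses)** Condition on the past, and take a point of the current cell of $\tau$. Let $\tau'$ be its profile. Since the point lies in the initial cell, $\tau\setminus\tau'$ avoids $\mathcal N$ and so has at most $\eta M$ indices. A miss requires $I_t\in\tau\setminus\tau'$. Its conditional probability is therefore at most $\eta$.

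The total number $m_\tau$ of misses thus satisfies $\mathbb E e^{m_\tau}\le e^{(e-1)\eta r}\le T^6$. By Jensen's inequality,
$$\mathbb E\max_\tau m_\tau\le\log\sum_\tau\mathbb Ee^{m_\tau}\le7\log T. \tag{8}$$

**(Coverage)** Fix $u\in\mathcal B$. Let $b_\tau$ count the times $t$ at which $I_t\in\tau$ and $u\notin\Pi_t$. Let $q_{\tau,t}$ be the conditional probability of this event at time $t$, given $I_1,\dots,I_{t-1}$. Since $1-(1-e^{-1})q\le e^{-q/2}$, successive conditioning gives $\mathbb E\exp(\frac12\sum_tq_{\tau,t}-b_\tau)\le1$ for each fixed $\tau$. Hence
$$\mathbb E\max_\tau\Big(\frac12\sum_{t=1}^rq_{\tau,t}-b_\tau\Big)\le\log T. \tag{9}$$

Now choose $z_\tau$ in the final cell of each profile. Lemma 2 gives random profiles $\tau^*$ and $\tau_0,\dots,\tau_K\supseteq\tau^*$. Suppose that $I_t\in\tau^*$ and that time $t$ is not a miss for any $\tau_j$. Then all the points $z_{\tau_j}$ lie in $\Pi_t$, and so does $u$. Therefore
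$$b_{\tau^*}\le(K+1)\max_\tau m_\tau.$$
Every profile $\tau$ with at least $pM$ indices satisfies
$$q_{\tau,t}\ge p-\Pr\{u\in\Pi_t\mid I_1,\dots,I_{t-1}\},$$
so this inequality holds for $\tau^*$ on every sample path. Summing over $t$, taking expectations, and using (8) and (9), we obtain
$$rp-\sum_{t=1}^r\Pr\{u\in\Pi_t\}\le2\log T+14(K+1)\log T.$$
Finally, let $(I,\Pi)=(I_t,\Pi_t)$ for an independent uniform time $t$. This pair does not depend on $u$ and has the required properties. ∎

## 2.3 Reformulation of DCC

We define the nominal distribution $\mathbb P_0$ as an optimal solution of the semi-infinite linear program
$$\min_{\mathbb Q:\ \mathbb Q(\mathcal B)=1}\ \Delta(\mathbb Q),\qquad\Delta(\mathbb Q):=\sup_{U\text{ open convex}}\{\mathbb Q(U)-L(U)\}. \tag{10}$$
The minimum is attained, because the distributions on $\mathcal B$ form a weakly compact set and $\Delta$ is lower semicontinuous.

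Every open convex set is an increasing union of rational polytopes, and $L$ is monotone. The supremum in (10) can therefore be restricted to a countable class, and a minimizer can be selected measurably [3]. Program (10) depends only on the data, and not on $\alpha$, $\beta$ or the optimization model.

**Theorem 1** *There is a constant $c_2$, depending only on $K$, such that $\Delta(\mathbb P_0)\le c_2\rho_N$ for every data set. Put*
$$\varepsilon=(c_1+c_2)\rho_N+\sqrt{\log(1/\beta)/(2N)}.$$
*Then every $\mathbb P'\in\mathcal D$ satisfies*

*(i) $\mathbb P'(C)\ge\mathbb P_0(C)-\varepsilon$ for every Borel convex set $C$;*

*(ii) $\mathbb P'(C)\le\mathbb P_0(C)+m\varepsilon$ for every intersection $C$ of $m$ halfspaces.*

*In particular, for every $\mathbb P$, the distribution $\mathbb P_0$ is $\varepsilon$-safe for $\mathbb P$ with probability at least $1-\beta$.*

*Proof:* For a family $\mathcal U$, define
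$$\operatorname{gap}(\mathcal U)=p(\mathcal U)-\frac1M\sum_{i=1}^ML(U_i).$$
We first show that every family has gap at most $c_2\rho_N$, and then apply duality.

**(Thinning)** Let $M_j=N^{2^j}$ for $j\ge0$, and suppose that a family has at most $M_{j+1}$ members. Apply Lemma 3. The gap does not decrease, since $L$ is monotone, and the new number $T$ of profiles satisfies $\log(T+1)\le c\log M_j$.

Draw $M_j$ members with replacement, and put $\delta=\sqrt{\log(T+1)/M_j}$. By Hoeffding's inequality and a union bound, with positive probability both of the following hold:

- at every point, the fraction of members containing it decreases by at most $\delta$;
- the average of $L$ increases by at most $\delta$.

So some family with $M_j$ members has a gap that is smaller by at most $2\delta$.

Starting from any family $\mathcal U$, repeat this step until at most $N$ members remain, and then apply Lemma 3 once more. Since $\sum_j\sqrt{\log M_j/M_j}\le c\sqrt{\log N/N}$, the resulting family $\mathcal U'$ satisfies
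$$\log T(\mathcal U')\le c\log N,\qquad\operatorname{gap}(\mathcal U)\le\operatorname{gap}(\mathcal U')+c\sqrt{\log N/N}.$$

**(Shrinking)** Apply Lemma 4 to $\mathcal U'$ with $s=s_k$, and average its conclusion over $u=\xi^1,\dots,\xi^N$. The average of $\mu_{s_k}$ over the members of $\mathcal U'$ is then at least $p(\mathcal U')-c2^{-k}\log N$. By (5) and (7),
$$\operatorname{gap}(\mathcal U')\le\theta_0+c\log N\sum_{k=0}^J\theta_{k+1}2^{-k}\le c\rho_N.$$
Thus $\operatorname{gap}(\mathcal U)\le c_2\rho_N$ for every family $\mathcal U$.

**(Duality)** Fix open convex sets $U_1,\dots,U_M$. They induce finitely many profiles, so the minimax theorem for matrix games gives
$$\min_{\mathbb Q(\mathcal B)=1}\max_i\{\mathbb Q(U_i)-L(U_i)\}=\max_\lambda\Big\{\min_{y\in\mathcal B}\sum_{i:\,y\in U_i}\lambda_i-\sum_i\lambda_iL(U_i)\Big\},$$
where $\lambda$ ranges over probability vectors. For rational $\lambda$, the expression in braces is the gap of a family with repetitions. By continuity, the maximum is at most $c_2\rho_N$.

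Consequently, the weakly closed sets $\{\mathbb Q:\mathbb Q(\mathcal B)=1,\ \mathbb Q(U)\le L(U)+c_2\rho_N\}$ have the finite intersection property. Compactness yields $\Delta(\mathbb P_0)\le c_2\rho_N$.

**(General convex sets)** Let $\mathbb P'\in\mathcal D$. By (6), claim (i) holds for open convex sets. It extends to compact convex sets by taking decreasing open neighborhoods. If $C$ is Borel and convex and $F\subseteq C$ is compact, then $\operatorname{conv}F$ is a compact subset of $C$. Hence $\mathbb P_0(F)\le\mathbb P'(C)+\varepsilon$, and inner regularity of $\mathbb P_0$ proves (i).

For (ii), partition the complement of $C$ into $m$ Borel convex sets according to the first violated inequality, and apply (i) to each of them. ∎

We now return to problem (1). Write $F_{\mathbb Q}(a)=\{x\in X:\mathbb Q(C(x))\ge1-a\}$, and let $F_{\mathcal D}(\alpha)$ be the feasible set of DCC (2).

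**Corollary 1** *With probability at least $1-\beta$, the following holds simultaneously for all models (1) and all risk levels $\alpha$:*
$$F_{\mathbb P_0}(\alpha-\varepsilon)\subseteq F_{\mathcal D}(\alpha)\subseteq F_{\mathbb P}(\alpha).$$
*On the same event, if each $C(x)$ is defined by $m$ linear inequalities, then*
$$F_{\mathbb P}\big(\alpha-(m+1)\varepsilon\big)\subseteq F_{\mathbb P_0}(\alpha-\varepsilon).$$
*Moreover, almost surely as $N\to\infty$, $\mathbb P_0(C)\to\mathbb P(C)$ for every Borel convex set $C$ with $\mathbb P(\partial C)=0$.*

*Proof:* The inclusions follow from Theorem 1 on the event $\mathbb P\in\mathcal D$. For the last claim, take $\beta=N^{-2}$ and use the Borel–Cantelli lemma. Part (i) gives $\limsup\mathbb P_0(C)\le\mathbb P(C)$. Part (ii), applied to polytopes that increase to the interior of $C$, gives the matching lower limit. ∎

**Remark 1** *The perturbed risk level $\alpha'=\alpha-\varepsilon$ is the one that [17, Proposition 6] assigns to a variation distance ball of radius $2\varepsilon$. Here it is valid even though that ball need not contain $\mathbb P$.*

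**Remark 2** *Applying (i) to sublevel sets gives a statement about value-at-risk. On the event $\mathbb P\in\mathcal D$, for every Borel quasiconvex loss and every $\alpha>\varepsilon$, the true value-at-risk at risk level $\alpha$ is at most the nominal one at risk level $\alpha-\varepsilon$.*

For distributions with a density, the nominal distribution can be a finite list of weighted scenarios. The proof is in Appendix C.

**Proposition 2** *If $\mathbb P$ has a density, then almost surely there is a finitely supported $\mathbb Q$ with $\Delta(\mathbb Q)\le\Delta(\mathbb P_0)+KN^{-1/K}$. Conclusions (i) and (ii) of Theorem 1 hold for $\mathbb Q$ with $\varepsilon$ increased by $KN^{-1/K}$.*

# 3 The Value of Data

For fixed $\beta$ and large $N$, the level $\alpha'=\alpha-\varepsilon$ has a marginal value of data $d\alpha'/dN$ of order $\rho_N/N$. We now show that no other nominal distribution closes the margin faster, apart from logarithmic factors. The obstruction already arises for smooth densities and linear constraints with small true risk.

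**Theorem 2** *Let $a\in(0,1]$ with $aN\ge1$, and let*
$$0\le\varepsilon\le\frac{a\,(aN)^{-1/K}}{1600K^2}.$$
*Consider any measurable, possibly randomized, rule that returns a distribution $\mathbb Q$. There is a distribution $\mathbb P$ with a smooth, compactly supported density for which, with probability at least $3/4$, one of the following occurs:*

*(a) some polyhedron $C$ with $\mathbb P(C)\ge1-a$ has $\mathbb Q(C)>\mathbb P(C)+\varepsilon$;*

*(b) some halfspace $C=\{\xi_j\ge t\}$ with $\mathbb P(C)\ge1-a$ has $\mathbb Q(C)<\mathbb P(C)-\varepsilon$.*

*Proof:* **(Construction)** Let $M=\lceil16aN\rceil$ and $g=\lceil(64KM)^{1/K}\rceil$. Since $M\le17aN$, we have
$$g\le2(1088K)^{1/K}(aN)^{1/K}\le94(aN)^{1/K}.$$
Let $G=\{0,\dots,g+1\}^K$, with top element $\bar v=(g+1,\dots,g+1)$. Write $|v|=\sum_jv_j$ and $H=|\bar v|=K(g+1)$. Define $\kappa:\mathbb R^K\to G$ by
$$\kappa_j(\xi)=\big|\{t\in\{1,\dots,g+1\}:\ \xi_j\ge(K+1)^t\}\big|.$$
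For $v\in G$, let $\nu_v$ have a smooth density supported in the box
$$\prod_{j=1}^K\Big[(K+1)^{v_j},\ \big(1+\tfrac1{2K}\big)(K+1)^{v_j}\Big].$$
On this box $\kappa=v$. Draw $v^1,\dots,v^M$ independently and uniformly from $\{1,\dots,g\}^K$, and set
$$\mathbb P=(1-a)\nu_{\bar v}+\frac aM\sum_{i=1}^M\nu_{v^i}.$$
Let $p$ and $q$ be the laws of $\kappa$ under $\mathbb P$ and $\mathbb Q$.

**(Consequences of accuracy)** Suppose that neither (a) nor (b) occurs. The failure of (b) gives $q\{v_j<t\}\le p\{v_j<t\}+\varepsilon$ for all $j$ and $1\le t\le g+1$. Taking $t=1$, taking $t=g+1$, and summing over all $j,t$ give, respectively,
$$\mathbb Q\{\xi\not\ge0\}\le K\varepsilon,\qquad q(G\setminus\{\bar v\})\le2Ka,\qquad\mathbb E_p|v|-\mathbb E_q|v|\le H\varepsilon. \tag{11}$$

Let $V\subseteq G\setminus\{\bar v\}$ be closed downward in the coordinatewise order, and consider the polyhedron
$$C_V=\Big\{\xi\ge0:\ \sum_{j=1}^K(K+1)^{-v_j}\xi_j\ge K+1\ \text{ for all }v\in V\Big\}.$$
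If $\xi\ge0$ and $\kappa(\xi)\notin V$, then for each $v\in V$ some coordinate satisfies $\xi_j\ge(K+1)^{v_j+1}$. Hence $\xi\in C_V$. On the other hand, $C_V$ avoids the support of $\nu_v$ for each $v\in V$, because there the corresponding sum is at most $K+1/2$.

It follows that $\mathbb P(C_V)=1-p(V)\ge1-a$ and $\mathbb Q(C_V)\ge1-q(V)-K\varepsilon$. The failure of (a) gives
$$p(V)-q(V)\le(K+1)\varepsilon. \tag{12}$$

Take any $W\subseteq\{1,\dots,g\}^K$. Apply (12) to
$$V_\ell=\{v\in G:|v|<\ell\}\cup\{v\in W:|v|=\ell\},\qquad\ell=1,\dots,H,$$
and add the inequalities. Their left-hand sides sum to $p(W)-q(W)+\mathbb E_q|v|-\mathbb E_p|v|$. By (11),
$$p(W)-q(W)\le H(K+2)\varepsilon\le4K^2g\varepsilon<a/4. \tag{13}$$

**(Unobserved components)** Generate each sample by first choosing a mixture component. Let $W$ consist of the points $v^i$ whose components are never chosen.

The expected number of chosen components among $1,\dots,M$ is at most $aN\le M/16$. By Markov's inequality, $p(W)\ge a/2$ except with probability $1/8$.

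Given the data, the component labels and $\mathbb Q$, the unchosen points $v^i$ are still uniform. Whenever $q(G\setminus\{\bar v\})\le2Ka$, the conditional expectation of $q(W)$ is therefore at most $2KaM/g^K\le a/32$. So the probability that both $q(G\setminus\{\bar v\})\le2Ka$ and $q(W)>a/4$ is at most $1/8$.

Outside these two exceptional events, the failure of both (a) and (b) would give $p(W)-q(W)\ge a/4$, contradicting (13). Thus (a) or (b) occurs with probability at least $3/4$. By averaging, this remains true for some fixed $v^1,\dots,v^M$. ∎

**Corollary 2** *The bounds (4) hold. For fixed $K\ge2$ and $\beta\in(0,3/4)$, the number of samples needed for an $\varepsilon$-safe nominal distribution is $\varepsilon^{-K}$, up to constant and logarithmic factors.*

*Proof:* Theorem 1 gives the upper bound. For the lower bound, take $a=1$ in Theorem 2. Event (a) violates (3) directly, and event (b) violates (3) for the complementary halfspace. ∎

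# 4 Conclusion

Independent samples alone yield one nominal distribution and one risk margin that are valid for every chance constraint with convex safe sets. The optimal margin is $N^{-1/K}$ up to logarithmic factors and constants depending on $K$. This holds although convex sets have infinite VC dimension and their probabilities cannot be estimated uniformly from both sides.

Several questions remain open. We do not know whether the logarithms in (4) are necessary, or whether the margin at a small risk level $\alpha$ can approach the scale $\alpha(\alpha N)^{-1/K}$ of Theorem 2. It would also be useful to bound the number of scenarios in Proposition 2 and to solve (10) efficiently for fixed $K$.

## Appendix A Classical Results

**Helly's theorem** [24]. If finitely many convex subsets of $\mathbb R^K$ have empty intersection, then some at most $K+1$ of them do.

**Poincaré–Miranda theorem** [19]. Let $f:[-R',R']^K\to\mathbb R^K$ be continuous. If, for each $j$, $f_j\ge0$ on $\{y_j=R'\}$ and $f_j\le0$ on $\{y_j=-R'\}$, then $f$ has a zero.

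**Sign-pattern bound** [24, Theorem 6.2.1]. A list of $t$ real polynomials of degree at most $D\ge1$ in $v\ge2$ variables takes at most $(50D(t+v))^v$ sign patterns in $\{-,0,+\}^t$.

**Bounded differences inequality** [25]. Let $Z$ be a function of $N$ independent variables that changes by at most $1/N$ when one variable changes. Then $\Pr\{Z>\mathbb EZ+t\}\le e^{-2Nt^2}$ for $t>0$. Hoeffding's inequality for averages of $[0,1]$-valued variables is a special case.

## Appendix B Proof of Proposition 1

*Proof:* **(Counting)** Fix $2N$ points and an integer $s\le2N$. Whether a point lies in the interior of $\operatorname{conv}\{v_1,\dots,v_s\}$ is determined by the orientations of the $(K+1)$-tuples formed from that point and the $v_i$. Indeed, these orientations determine whether the hull is full-dimensional, which $K$-tuples span facet hyperplanes, and on which side of each such hyperplane the point lies.

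For the $2N$ points together, the orientations are the signs of at most $2Ns^K+s^{K+1}$ polynomials of degree at most $K$ in $Ks$ variables. Hence $s$-polytopes cut out at most $\exp(cs\log N)$ subsets of these points.

Let $\mathcal S_k$ be the countable class of differences of two $2s_k$-polytopes. It cuts out at most $\exp(cs_k\log N)$ subsets of any $2N$ points.

**(Symmetrization)** Write $\theta=\theta_k$, and define
$$Z_k=\sup_{S\in\mathcal S_k}\{(1-\theta)\mathbb P_N(S)-\mathbb P(S)\}.$$
Introduce an independent second sample of size $N$. Let $a_i$ and $a_i'$ indicate whether the $i$th points of the two samples lie in $S$. By Jensen's inequality and exchangeability, $\mathbb EZ_k\le\mathbb E\sup_SY_S$, where
$$Y_S=\frac1N\sum_{i=1}^N\Big[\Big(1-\frac\theta2\Big)\sigma_i(a_i-a_i')-\frac\theta2(a_i+a_i')\Big]$$
and the $\sigma_i$ are independent uniform signs. Given both samples,
$$\mathbb E_\sigma e^{\theta NY_S}\le\exp\Big(\frac{\theta^2}2\sum_i\big[(a_i-a_i')^2-(a_i+a_i')\big]\Big)\le1.$$
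The counting bound and Jensen's inequality now give
$$\mathbb EZ_k\le\frac{cs_k\log N}{\theta_kN}. \tag{14}$$

**(Summation)** Let $U$ be open and convex, and let $\Pi_k\subseteq U$ attain $\mu_{s_k}(U)$. Put $\Pi_k'=\operatorname{conv}(\Pi_0\cup\dots\cup\Pi_k)$ and $\Pi'_{-1}=\emptyset$. These sets are nested and lie in $U$. Each $\Pi'_k$ is a $2s_k$-polytope, since $s_0+\dots+s_k\le2s_k$. Summation by parts gives
$$L(U)\le\sum_{k=0}^J(1-\theta_k)\,\mathbb P_N(\Pi_k'\setminus\Pi_{k-1}')\le\mathbb P(U)+\sum_{k=0}^JZ_k.$$

Let $Z=\sup_U\{L(U)-\mathbb P(U)\}$. Since $L(U)=L(\Pi_J')$, this supremum can be restricted to rational polytopes, so $Z$ is measurable. By (14) and (7), $\mathbb EZ\le c_1\rho_N$. Changing one sample changes $Z$ by at most $1/N$. The bounded differences inequality gives $\Pr\{Z\le d\}\ge1-\beta$, and the event $Z\le d$ is exactly the event $\mathbb P\in\mathcal D$. ∎

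## Appendix C Proof of Proposition 2

*Proof:* Let $s=s_J\le N^{1-1/K}$. First, almost surely, no convex hull of $s$ points has more than $Ks$ samples on its boundary in $\mathbb R^K$. Indeed, each boundary point is an affine combination of at most $K$ of the $s$ points. A list of $t=Ks+1$ boundary points therefore lies in one of finitely many images of polynomial maps with
$$Ks+(K-1)t=Kt-1$$
parameters. These images have Lebesgue measure zero in $\mathbb R^{Kt}$.

Second, let $O=(-R-1,R+1)^K$, and let $U^\gamma$ denote the open $\gamma$-neighborhood of $U$. We claim that some $\gamma>0$ satisfies
$$\mu_{s_k}(U^\gamma)\le\mu_{s_k}(U)+Ks/N\quad\text{for all }k\le J\text{ and all open convex }U\subseteq O. \tag{15}$$
Suppose not. Then for some $k$ there are $\gamma_l\to0$, open convex sets $U_l\subseteq O$, and $s_k$-polytopes $\Pi_l\subseteq U_l^{\gamma_l}$ with $\mathbb P_N(\Pi_l)>\mu_{s_k}(U_l)+Ks/N$.

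Move each vertex of $\Pi_l$ by at most $2\gamma_l$ to a rational point of $U_l$, obtaining an $s_k$-polytope $\Pi_l'\subseteq U_l$. Along a subsequence the vertices converge; let $\Gamma$ be the convex hull of their limits. Samples in the interior of $\Gamma$ eventually lie in $\Pi_l'$, and samples outside $\Gamma$ eventually lie outside $\Pi_l$. At most $Ks$ samples remain. Hence $\mathbb P_N(\Pi_l)\le\mathbb P_N(\Pi_l')+Ks/N$ for large $l$, a contradiction.

Finally, obtain $\mathbb Q$ from $\mathbb P_0$ by rounding to a finite grid in $\mathcal B$, moving each point by less than $\gamma$. For every open convex $U$, inequality (15) and the monotonicity of $L$ give
$$\mathbb Q(U)\le\mathbb P_0\big((U\cap O)^\gamma\big)\le L\big((U\cap O)^\gamma\big)+\Delta(\mathbb P_0)\le L(U)+KN^{-1/K}+\Delta(\mathbb P_0).$$
The last step of the proof of Theorem 1 then applies to $\mathbb Q$. ∎
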